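# A Short Convergence Proof for the Coleman–Liu Interior Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior Newton method of Coleman and Liu seeks a local solution of a possibly nonconvex quadratic program. We give a short, self-contained proof of its convergence theorem under the original assumptions: a compact level set, with nondegeneracy and strict complementarity on that set. One linear error bound yields the convergence of the whole sequence, the optimality of the limit, and the rate, for the basic and accelerated versions together. The proof also sharpens the theorem. With the standard step and least-squares multipliers, the limit always satisfies the second-order *sufficient* conditions, and the rate is Q-quadratic rather than 2-step quadratic.

**1. Introduction.** Our subject is the quadratic program

$$
\min\{\,q(x)=\tfrac12x^THx+c^Tx \;:\; Ax=b,\ l\le x\le u\,\}. \tag{1.1}
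$$

Here $H\in\mathcal R^{n\times n}$ is symmetric and may be indefinite, $A\in\mathcal R^{m\times n}$, $l<u$, and infinite bounds are allowed.

Dikin's affine scaling method [4] was analyzed for nonconvex problems by Ye [11] and Tseng [10]. Coleman and Liu [3] proposed a Newton-type method with a scaling related to that of Coleman and Li [2]. Their main theorem assumes compactness, nondegeneracy and strict complementarity, stated as (AS1)–(AS3) below. It asserts that the iterates converge to a point satisfying the first-order and second-order necessary conditions. If that point also satisfies the sufficient conditions, the rate is 2-step quadratic.

The proof occupies two sections and an appendix of [3], and it is the only proof we know for this method. (Statement numbers and comparisons refer to the 1993 report.) Later analyses concern other algorithms. The papers [5] and [6] prove local quadratic convergence when the only constraints are bounds. Absil and Tits [1] prove global and quadratic convergence of Newton–KKT methods under nondegeneracy assumptions.

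Our proof rests on two observations.

1. The assumptions alone imply a linear error bound at every complementarity point of the level set, whatever the curvature there. This bound isolates the limit points, shows that the trust region becomes inactive, and gives the rate.
2. The diagonal term that the method adds to its model reappears as extra decrease in $q$. This forces the step to vanish in the variables that approach a bound.

As a result we need no null-space bases, no semidefiniteness characterization of trust region solutions, no auxiliary smooth system, and no convergence theorem for perturbed Newton methods. The accelerated version needs only one extra estimate.

Several ingredients are borrowed. From [3] we take the identities (2.6) and (3.6), the device of following a line to the boundary (their Lemma 3.4), the choice of a limit point with the most active bounds (Lemma 3.5), the lower bound on the step length (Lemma 3.11), and the comparison of the two candidate steps (Theorem 4.11). The gradient-step estimate is the usual Cauchy decrease argument, which goes back to Powell [8]. The passage from an isolated limit point to convergence is a standard argument; see [7]. That a Lipschitz multiplier estimate can give a quadratic rate in $x$ alone is familiar from equality-constrained optimization; see [9].

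Let $\mathcal F$ be the feasible set, let $int(\mathcal F)=\{x\in\mathcal F: l<x<u\}$, and put

$$
g(x,w)=Hx+c+A^Tw .
$$

For $x^*\in\mathcal F$, let $\mathcal A$ index the variables that are at a bound, let $\mathcal I$ index the others, and let $\mathcal N=\{z: Az=0,\ z_{\mathcal A}=0\}$. We call $x^*$ a *complementarity point*, with multiplier $w^*$, if $g^*=g(x^*,w^*)$ vanishes on $\mathcal I$. Such a point is a strict local minimizer if it satisfies the standard sufficient conditions

$$
g_i^*>0 \text{ if } x_i^*=l_i,\qquad g_i^*<0 \text{ if } x_i^*=u_i, \tag{1.2}
$$

$$
z^THz>0\quad\text{for all nonzero } z\in\mathcal N. \tag{1.3}
$$

With weak inequalities, these are the first-order and second-order necessary conditions.

Section 2 describes the algorithm and the assumptions. Global convergence is proved in Section 3 and the rate in Section 4. Section 5 compares the results with those of [3].

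**2. The Algorithm.** Norms are Euclidean, and the iteration index $k$ is usually omitted. Fix $\tau,\tau_1,\dots,\tau_4\in(0,1)$ and $0<\Delta_l<\Delta_u$.

Two vectors measure distance to the bounds. Let $\tilde v_i(x)=\min(x_i-l_i,\,u_i-x_i)$, with $\tilde v_i=1$ if both bounds are infinite, and let $\tilde V=diag(\tilde v)$. For $\xi\in\mathcal R^n$, let $v_i(x,\xi)$ be $x_i-l_i$ if $\xi_i\ge0$ and $u_i-x_i$ if $\xi_i<0$. If this value is infinite, replace it by $\max(1,\tilde v_i)$. Thus $v\ge\tilde v$.

An iteration at $x\in int(\mathcal F)$ uses positive weights $d\in\mathcal R^n$, a multiplier estimate $w$, and a radius $\Delta\in[\Delta_l,\Delta_u]$. Put $D=diag(d)^{1/2}$, $g=g(x,w)$ and $G=diag(g)$. The model is

$$
\psi(s)=g^Ts+\tfrac12s^TMs,\qquad M=H+D^{-2}|G| .
$$

The *least-squares multiplier* $w_{ls}$ minimizes $\|Dg(x,\cdot)\|$. We write $h=g(x,w_{ls})$, so that $AD^2h=0$. The usual choice is $w=w_{ls}$, in which case $g=h$.

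The trust region direction $p$ is a global solution of

$$
\min\{\psi(s): As=0,\ \|D^{-1}s\|\le\Delta\}. \tag{2.1}
$$

The gradient direction $p_g$ solves (2.1) with $s$ restricted to multiples of $D^2h$. Let

$$
\beta(\xi)=\sup\{t\ge 0: l\le x+t\xi\le u\}\ \ge\ \min_i\ \tilde v_i/|\xi_i| .
$$

The step lengths are

$$
\alpha=\min(1,\rho\,\beta(p)),\qquad \alpha_g=\min(\tau_2,\rho_g\,\beta(p_g)), \tag{2.2}
$$

where $\rho^k=\max(\tau_1,1-\theta^k)$ and $\rho_g^k=\max(\tau_1,1-\theta^{k-1})$, both equal to $\tau_1$ when $k=0$, and

$$
\theta=\frac{\|Gv(x,g)\|+|\psi(p)|}{1+\|Gv(x,g)\|+|\psi(p)|}.
$$

The basic version, Interior-Newton$_1$, takes $d=\tilde v$. The accelerated version, Interior-Newton$_2$, may instead take $d=v(x,\check g)$ with $\check g=g(x^k,w^{k-1})$. It does so only if the quantities computed from these weights satisfy

$$
\psi(\alpha_gp_g)\le\min(\tau_3,\tau_4\check t)\,\psi(p_g),\qquad \check t=\frac{\|D^2\check g\|}{1+\|D^2\check g\|}. \tag{2.3}
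$$

The rule that decides when to try these weights is irrelevant to the proof. Everything below applies to both versions.

> **Algorithm Interior-Newton.** Choose $x^0\in int(\mathcal F)$. For $k=0,1,2,\dots$
> 1. Select $d^k$, $w^k$ and $\Delta^k$.
> 2. Select $s^k$ with $x^k+s^k\in int(\mathcal F)$.
> 3. Set $x^{k+1}=x^k+s^k$.

The *standard step* is

$$
s=\begin{cases}\alpha p,&\text{if }\psi(\alpha p)\le\tau\,\psi(\alpha_gp_g),\\ \alpha_gp_g,&\text{otherwise.}\end{cases} \tag{2.4}
$$

We make the assumptions of [3] throughout.

**(AS1)** The set $\mathcal L=\{x\in\mathcal F:q(x)\le q(x^0)\}$ is compact.

**(AS2)** $A\tilde VA^T$ is nonsingular on $\mathcal L$.

**(AS3)** At every complementarity point in $\mathcal L$, $g_i^*\ne0$ for all $i\in\mathcal A$.

The multiplier in (AS3) is unique by (AS2), since it solves $A\tilde V(x^*)g(x^*,w)=0$.

More general multipliers and steps are allowed under the following conditions, where $\gamma>0$ is fixed. The labels are those of [3], whose step bound (CD3) we do not need.

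**(CD1)** The sequence $\{w^k\}$ is bounded. Along any subsequence on which $x^k$ tends to a complementarity point $x^*$, $w^k$ tends to its multiplier $w^*$.

**(CD2)** $\psi^k(s^k)\le\gamma\,\psi^k(\alpha_g^kp_g^k)$.

**(CD4)** $\psi^k(s^k)\le\gamma\,\psi^k(\alpha^kp^k)$.

Lemma 3.2 will show that least-squares multipliers satisfy (CD1). The boundedness of general multipliers is tacit in [3]; Section 5 shows that it cannot be omitted. It suffices that (CD2) and (CD4) hold from some iterate in $\mathcal L$ onward, since earlier iterations can be discarded.

Two elementary facts will be used repeatedly. For $\xi=p$ or $\xi=p_g$, optimality gives $\psi(\xi)\le\psi(-\xi)$, so $g^T\xi\le0$. Therefore

$$
\psi(t\xi)\le t^2\psi(\xi)\le0\qquad(0\le t\le1). \tag{2.5}
$$

In particular, the standard step satisfies (CD2) and (CD4) with $\gamma=\tau$. Also, whenever $As=0$,

$$
q(x)-q(x+s)=-\psi(s)+\tfrac12\sum_i|g_i|\,s_i^2/d_i . \tag{2.6}
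$$

**3. Global Convergence.** The letters $C$ and $\kappa$ denote positive constants, independent of $k$, that may change from one occurrence to the next. We begin with the error bound, which does not involve the algorithm.

LEMMA 3.1. *Let $x^*\in\mathcal L$ be a complementarity point. There is a constant $C$ such that, for all $w$ and all $x$ with $Ax=b$,*

$$
\|x-x^*\|+\|w-w^*\|\le C\big(\|(x-x^*)_{\mathcal A}\|+\|g(x,w)_{\mathcal I}\|\big). \tag{3.1}
$$

*Moreover, if $H$ is positive semidefinite on $\mathcal N$, then (1.3) holds.*

*Proof.* We claim that

$$
z\in\mathcal N,\quad (Hz+A^Ty)_{\mathcal I}=0\quad\Longrightarrow\quad z=0,\ y=0 .
$$

For such $z$ and $y$ we have $\nabla q(x^*)^Tz=(g^*)^Tz=0$ and $z^THz=z^T(Hz+A^Ty)=0$. Hence $q$ is constant along $x^*+tz$.

Suppose $z\ne0$. By (AS1), there is a largest $t$ for which $x^*+tz$ is feasible. At that point the variables in $\mathcal A$ have not moved, and some variable in $\mathcal I$ has reached a bound. But $g(x^*+tz,w^*+ty)$ still vanishes on all of $\mathcal I$, which contradicts (AS3). So $z=0$. Then $\tilde V(x^*)A^Ty=0$, and (AS2) gives $y=0$.

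The claim says that the linear map $(z,y)\mapsto(z_{\mathcal A},(Hz+A^Ty)_{\mathcal I})$ is injective on $null(A)\times\mathcal R^m$. Its inverse on its range is therefore bounded. Taking $(z,y)=(x-x^*,w-w^*)$ gives (3.1).

Finally, let $H$ be positive semidefinite on $\mathcal N$, and let $z\in\mathcal N$ satisfy $z^THz=0$. Then $Hz\perp\mathcal N$, that is, $(Hz+A^Ty)_{\mathcal I}=0$ for some $y$. The claim gives $z=0$. ∎

Under (CD2), formulas (2.5) and (2.6) show that $q(x^k)$ is nonincreasing, so the iterates stay in $\mathcal L$. By compactness and (AS2),

$$
\tilde v_i\le d_i\le C,\qquad AD^2A^T\succeq A\tilde VA^T\succeq\kappa I . \tag{3.2}
$$

In particular, $w_{ls}^k$ and $h^k$ are bounded.

LEMMA 3.2. *Suppose that (CD2) holds and $\{w^k\}$ is bounded. Then $\psi^k(s^k)\to0$ and $g_i^ks_i^k\to0$ for every $i$. If $x^k\to x^*$ along a subsequence, then $x^*$ is a complementarity point, and along that subsequence $w_{ls}^k\to w^*$ and $d^k_{\mathcal A}\to0$.*

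*Proof.* The sequence $q(x^k)$ converges, so both nonnegative terms on the right of (2.6) tend to zero. Since $g$ and $d$ are bounded, the first assertion follows.

We next show that $Dh\to0$. When $Dh\ne0$, consider

$$
\phi(t)=\psi(-tD^2h)=-t\|Dh\|^2+\tfrac12t^2(Dh)^T(DHD+|G|)(Dh).
$$

The matrix here has norm at most $C$. Hence $p_g=-t_gD^2h$ with $t_g\ge\min(1/C,\Delta_l/\|Dh\|)\ge\kappa$. The affine function $\phi'$ is nonpositive at $0$ and at $t_g$, so

$$
\phi(t)=\tfrac t2\big(\phi'(0)+\phi'(t)\big)\le-\tfrac t2\|Dh\|^2\qquad(0\le t\le t_g).
$$

If $d=\tilde v$, then $x-tD^2h$ is feasible for $0\le t\le1/\|h\|_\infty$. Thus $\alpha_gt_g\ge\kappa$, and $\psi(\alpha_gp_g)\le-\kappa\|Dh\|^2$.

Otherwise (2.3) holds. The least-squares property and the boundedness of $\check g$ give

$$
\|Dh\|^2\le\|D\check g\|^2\le\|\check g\|\,\|D^2\check g\|\le C\check t .
$$

Since $\psi(p_g)\le-\kappa\|Dh\|^2$, we obtain $\psi(\alpha_gp_g)\le-\kappa\|Dh\|^4$. These two estimates and (CD2) show that $Dh\to0$.

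Now let $(d^*,w')$ be any limit point of the bounded sequence $(d^k,w_{ls}^k)$ along the given subsequence. Then $d_i^*\,g(x^*,w')_i=0$ and $d_i^*\ge\tilde v_i(x^*)$ for all $i$. So $x^*$ is a complementarity point and $w'=w^*$. By (AS3), $d^*_{\mathcal A}=0$. ∎

LEMMA 3.3. *Under (CD1) and (CD2), the sequence $(x^k,w^k)$ converges to a complementarity point $x^*$ and its multiplier $w^*$.*

*Proof.* By (3.1), a complementarity point in $\mathcal L$ is determined by which variables are at which bounds. Hence $\{x^k\}$ has finitely many limit points. Choose one, $x^*$, with $|\mathcal A|$ as large as possible, and a closed ball $B$ about $x^*$ containing no other.

If $x^k\not\to x^*$, then $x^k\in B$ and $x^{k+1}\notin B$ for infinitely many $k$. Along a subsequence of these indices, $x^k\to x^*$ and $x^{k+1}\to x'\ne x^*$. For $i\in\mathcal A$ we have $g_i^k\to g_i^*\ne0$ along this subsequence, so Lemma 3.2 gives $s_i^k\to0$. Thus $x'_{\mathcal A}=x^*_{\mathcal A}$.

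By maximality, $x'$ has no other active bounds. Hence $x'=x^*$, a contradiction. The convergence of $w^k$ follows from (CD1). ∎

From now on, $\mathcal A$, $\mathcal I$ and $\mathcal N$ refer to this limit, and $k$ is sufficiently large. Both $g$ and $h$ tend to $g^*$. Each $d_i$ is either a distance to a bound or at least 1, and $d_{\mathcal A}\to0$. Therefore

$$
d_i=\tilde v_i=|x_i-x_i^*|,\qquad |g_i|\ge\kappa\qquad(i\in\mathcal A), \tag{3.3}
$$

$$
d_i\ge\tilde v_i\ge\kappa,\qquad g_i\to0\qquad(i\in\mathcal I). \tag{3.4}
$$

The constraints of (2.1) are convex, and $s=0$ satisfies the inequality strictly. The Karush–Kuhn–Tucker theorem therefore provides $y$ and $\lambda\ge0$ with

$$
g+Mp+\lambda D^{-2}p+A^Ty=0,\qquad \lambda(\Delta-\|D^{-1}p\|)=0. \tag{3.5}
$$

Put $x^+=x+p$, $w^+=w+y$ and $g^+=g(x^+,w^+)=g+Hp+A^Ty$. Multiplying the first equation of (3.5) by $D^2$, and separately by $p^T$, gives

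$$
(|g_i|+\lambda)\,p_i=-d_i\,g_i^+\qquad\text{for all } i, \tag{3.6}
$$

$$
\psi(p)=\tfrac12g^Tp-\tfrac12\lambda\Delta^2 . \tag{3.7}
$$

LEMMA 3.4. *Under (CD1), (CD2) and (CD4), $(x^+,w^+)\to(x^*,w^*)$. For all large $k$, $\|D^{-1}p\|<\Delta$ and $\lambda=0$.*

*Proof.* The vector $p$ is bounded, since $\|p\|\le\Delta_u\|D\|$. Apply $A$ to (3.6). The term in $\lambda$ disappears because $Ap=0$, leaving

$$
AD^2A^Ty=-A\big(|G|p+D^2g+D^2Hp\big).
$$

By (3.2), $y$ is bounded, and hence so is $g^+$. It follows that

$$
|p_i|\le C\tilde v_i\qquad\text{for all } i,
$$

by (3.6) and (3.3) on $\mathcal A$, and by (3.4) on $\mathcal I$. Thus $\alpha\ge\kappa$. Now (CD4), (2.5) and (3.7) give

$$
-\psi(s)\ge-\gamma\alpha^2\psi(p)\ge\kappa\lambda ,
$$

so $\lambda\to0$.

By (3.6) and (3.4), $g^+_{\mathcal I}\to0$. Also $(x^+-x^*)_{\mathcal A}\to0$, because $|p_i|\le C\tilde v_i\to0$ on $\mathcal A$. The error bound (3.1) yields $(x^+,w^+)\to(x^*,w^*)$. In particular $p\to0$, and

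$$
\|D^{-1}p\|^2=\sum_ip_i^2/d_i\le C\sum_i|p_i|\to0 .
$$

The trust region constraint is therefore eventually inactive, and then $\lambda=0$. ∎

For general steps, [3] imposes one more requirement, its sign condition (3.60):

**(SC)** $s_i^k\,g_i^*<0$ for all $i\in\mathcal A$ and all large $k$.

THEOREM 3.5. *Assume (AS1)–(AS3). Let the multipliers satisfy (CD1), as the least-squares multipliers do. Suppose that either*

*(a) $s^k$ is the standard step, or*

*(b) $s^k$ satisfies (CD2), (CD4) and (SC).*

*Then $(x^k,w^k)\to(x^*,w^*)$, where $x^*$ is a complementarity point satisfying (1.2) and (1.3). In particular, $x^*$ is a strict local minimizer of (1.1).*

*Proof.* Lemmas 3.3 and 3.4 apply in both cases. For $i\in\mathcal A$,

$$
p_i=-d_ig_i^+/|g_i|,\qquad (p_g)_i=-t_gd_ih_i ,
$$

and both $g_i^+$ and $h_i$ tend to $g_i^*\ne0$. So the standard step also satisfies (SC).

Suppose $x_i^*=l_i$ and $g_i^*<0$. By (SC), the numbers $x_i^k>l_i$ eventually increase, so they cannot tend to $l_i$. Upper bounds are symmetric. With (AS3), this proves (1.2).

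For large $k$, $p$ is a local minimizer of $\psi$ on $null(A)$, so $M$ is positive semidefinite there. For $z\in\mathcal N$, (3.4) gives

$$
0\le z^TMz=z^THz+\sum_{i\in\mathcal I}|g_i|\,z_i^2/d_i\ \longrightarrow\ z^THz .
$$

The last assertion of Lemma 3.1 now yields (1.3). ∎

**4. Quadratic Convergence.** We keep the hypotheses of Theorem 3.5 and write

$$
e=\|x-x^*\|,\qquad \epsilon=\|x-x^*\|+\|w-w^*\|,\qquad E=\|x^+-x^*\|+\|w^+-w^*\| .
$$

The rate comes from inserting (3.6) into the error bound once more.

LEMMA 4.1. *We have $E=O(\epsilon e)$ and $1-\alpha=O(\epsilon)$. If $w^k=w_{ls}^k$ for all large $k$, then $\epsilon=O(e)$.*

*Proof.* Note that $\|g-g^*\|=O(\epsilon)$, $\|g^+-g^*\|=O(E)$ and $\|p\|\le e+E$.

For $i\in\mathcal A$, (1.2) and (3.3) give $d_i=(x_i-x_i^*)\,sign(g_i)$. Since $\lambda=0$, equation (3.6) becomes

$$
p_i=-(x_i-x_i^*)\,\frac{g_i^+}{g_i}, \tag{4.1}
$$

and so

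$$
x_i^+-x_i^*=(x_i-x_i^*)\,\frac{g_i-g_i^+}{g_i}=O\big(e(\epsilon+E)\big).
$$

For $i\in\mathcal I$, the same equation gives

$$
|g_i^+|=|g_i|\,|p_i|/d_i=O\big(\epsilon(e+E)\big).
$$

Since $e\le\epsilon$, the error bound (3.1) yields $E\le C\epsilon(e+E)$. As $\epsilon\to0$, we conclude that $E=O(\epsilon e)$, and hence $\|p\|=O(e)$.

By (4.1), $|p_i|\le(1+C\epsilon)\tilde v_i$ on $\mathcal A$. On $\mathcal I$ we eventually have $|p_i|\le\tilde v_i$. Hence $\beta(p)\ge1/(1+C\epsilon)$.

By (1.2), $v_i(x,g)=|x_i-x_i^*|$ on $\mathcal A$, while $g_i=O(\epsilon)$ on $\mathcal I$. Thus $\|Gv(x,g)\|=O(\epsilon)$. By (3.7), $\psi(p)=\frac12g^Tp=O(e)$. So $\theta=O(\epsilon)$, and (2.2) gives $1-\alpha=O(\epsilon)$.

Finally, if $w=w_{ls}$, the equation $AD^2g=0$ reads

$$
AD^2A^T(w-w^*)=-AD^2g^*-AD^2H(x-x^*).
$$

By (3.3), $D^2g^*=O(e)$. Therefore (3.2) gives $\|w-w^*\|=O(e)$. ∎

Following [3], let $\hat w^{k+1}$ denote the vector $w^+$ of iteration $k$.

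THEOREM 4.2. *Assume the hypotheses of Theorem 3.5. The standard step equals $\alpha^kp^k$ for all large $k$. Whenever $s^k=\alpha^kp^k$ for all large $k$,*

$$
\|x^{k+1}-x^*\|+\|\hat w^{k+1}-w^*\|=O(\epsilon^ke^k), \tag{4.2}
$$

*so $\{x^k\}$ and $\{(x^k,\hat w^k)\}$ converge Q-superlinearly. If, in addition, $w^k=w_{ls}^k$ for all large $k$, then*

$$
\|x^{k+1}-x^*\|+\|w^{k+1}-w^*\|+\|\hat w^{k+1}-w^*\|\le C\,\|x^k-x^*\|^2, \tag{4.3}
$$

*so $\{x^k\}$, $\{(x^k,w^k)\}$ and $\{(x^k,\hat w^k)\}$ all converge Q-quadratically.*

*Proof.* The vector $\alpha_gp_g$ is feasible for (2.1), and $\alpha\to1$. Once $\alpha^2\ge\tau$, (2.5) gives

$$
\psi(\alpha p)\le\alpha^2\psi(p)\le\alpha^2\psi(\alpha_gp_g)\le\tau\,\psi(\alpha_gp_g).
$$

Hence (2.4) selects $\alpha p$. For this step,

$$
x^{k+1}-x^*=(x^+-x^*)-(1-\alpha)p ,
$$

and (4.2) follows from Lemma 4.1 and $\|p\|=O(e)$. For least-squares multipliers, the estimate $\epsilon=O(e)$ at iterations $k$ and $k+1$ turns (4.2) into (4.3). ∎

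**5. Concluding Remarks.** Theorems 3.5 and 4.2 together contain the main theorem of [3], for both versions of the method. Theorem 3.5 covers their Theorems 3.13, 3.15 and 8.8. Theorem 4.2 covers their Theorems 4.6, 4.8, 4.10 and 4.11, and completes their Corollary 8.9. In particular, their rate estimate

$$
\|x^{k+1}-x^*\|\le C\,\|x^{k-1}-x^*\|\,\|x^k-x^*\|
$$

and its analogue for $(x^k,w^k)$ follow from (4.3), because the errors are eventually nonincreasing. Two of their hypotheses turn out to be unnecessary: the step bound (CD3), and the positive definiteness of $H$ on $\mathcal N$, which is now a conclusion. We have not revisited their separate result on the number of factorizations per iteration (Theorem 8.10).

The boundedness requirement in (CD1) is automatic for least-squares multipliers, but it is needed for general ones. Consider minimizing $x_1$ subject to $x_1+x_2=1$ and $x\ge0$, starting from $x^0=(\frac12,\frac12)$. Assumptions (AS1)–(AS3) hold. With $d=\tilde v$ and $w^k=2^{k+3}$, the standard step lowers $x_1$ by at most $1/w^k$. The iterates therefore converge to a nonstationary interior point, while the rest of (CD1) holds vacuously.

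Finally, the automatic sufficiency in Theorem 3.5 reflects the strength of (AS3). The proof of Lemma 3.1 uses strict complementarity at a second point of the level set, and it uses the fact that $q$ is quadratic. We make no claim when (AS3) is assumed only at the limit.
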